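\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\di}{\mathop{}\!\mathrm{d}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title[Solid angles and the graph Laplacian]{Solid angles and the asymptotic behavior of the graph Laplacian on manifolds with kinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
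We give a short proof of the expansion, due to Pal and Tewodrose, of the Gaussian operator on a Riemannian manifold with kinks. One inequality bounds the error by the solid angle under which the nearby border is seen from the base point. It covers interior points, kinks and cusps, for both the intrinsic and the extrinsic distance. The curvature estimate in the last clause of their theorem is false as stated: we give counterexamples, and prove a corrected estimate with the optimal constant. Lastly, we obtain their convergence theorem for the graph Laplacian without its tail assumption.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Graph Laplacians built on random samples are the standard discrete substitute for the Laplace--Beltrami operator in manifold learning \cite{BN,CL}. Near the boundary of the sampled space they behave instead like first-order operators, which reflect the local shape of that boundary. The purpose of this paper is to derive this behavior at singular boundary points by an elementary argument.

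Let $(M,g)$ be a $d$-dimensional Riemannian manifold, possibly with singular boundary, and let $X_1,X_2,\ldots$ be independent random points with law $p\,\vol_g$. The graph Laplacian with bandwidth $t>0$ and its expectation, the Gaussian operator, are
\begin{align*}
L_{n,t}f(x)&:=\frac{1}{nt^{d/2+1}}\sum_{i=1}^n e^{-\dist(x,X_i)^2/t}\,(f(x)-f(X_i)),\\
L_tf(x)&:=\frac{1}{t^{d/2+1}}\int_M e^{-\dist(x,y)^2/t}\,(f(x)-f(y))\,p(y)\di\vol_g(y).
\end{align*}
They are called intrinsic if $\dist$ is the Riemannian distance, and extrinsic if $M\subset\R^D$ and $\dist$ is the Euclidean distance.

At an interior point, $L_tf$ tends to a multiple of $\Delta_{M,p}f:=p\,\Delta_Mf+2\nabla p\cdot\nabla f$, see \cite{BN,CL,GK,HAL}. At smooth boundaries, edges and intersections it is typically of order $t^{-1/2}$ \cite{BQWZ}. General kernels on Euclidean domains with non-smooth boundary are studied in \cite{ART}, and Gaussian smoothing near corners in \cite{BD}. Pal and Tewodrose \cite{PT} introduced manifolds with kinks, whose boundary, called the border, is locally just a continuous graph. They expanded $L_tf$ at cusps and at Lipschitz and Continuously Directionally Differentiable (LCDD) border points. These notions are recalled in Sections \ref{sec:euclidean} and \ref{sec:manifolds}.

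The coefficients of the expansion are integrals over the set $S^gI_xM$ of unit vectors in the inward sector $I_xM\subset T_xM$, with respect to the surface measure $\sigma$. Writing $\di_x^{(2)}f$ for the Riemannian Hessian, they are
\begin{gather*}
v_g(x):=\int_{S^gI_xM}\theta\di\sigma(\theta),\qquad \partial_{v_g(x)}f(x):=\di_xf(v_g(x)),\\
A_gf(x):=\frac12\int_{S^gI_xM}\di^{(2)}_xf(\theta,\theta)\di\sigma(\theta),\qquad
[p,f]_g(x):=\int_{S^gI_xM}\di_xf(\theta)\di_xp(\theta)\di\sigma(\theta).
\end{gather*}
We also set $c_\ell:=\int_0^\infty s^\ell e^{-s^2}\di s=\frac12\Gamma(\frac{\ell+1}2)$.

A finer estimate concerns LTCDD points, where the function $\gamma$ describing the border in normal coordinates has first and second directional derivatives $a$ and $\kappa$ at the origin. It involves the quantities
\[
SC(x):=\int_{\Sph^{d-2}}\frac{|\kappa|}{(1+a^2)^{d/2+1}}\di\sigma,\qquad
SC^*(x):=\int_{\Sph^{d-2}}\frac{|\kappa|}{(1+a^2)^{(d+1)/2}}\di\sigma,
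\]
the first of which is the total slicewise curvature of \cite{PT}, and the condition
\begin{equation}\label{eq:Q}\tag{Q}
\gamma(v)=a(v)+O(|v|^2)\qquad\text{as }v\to0 .
\end{equation}

Our first result is the main theorem of Pal and Tewodrose \cite[Theorem 1.1]{PT}, with a corrected third clause.

\begin{theorem}\label{th:1}
Let $M$ be a smooth $d$-dimensional manifold with kinks, $g$ a $\cC^2$ Riemannian metric, $p\in\cC^2_{\ge0}(M)$ a density, and $f\in\cC^3(M)\cap L^1(M,p\,\vol_g)$. If $x$ is an interior point, an LCDD border point or a cusp, then as $t\downarrow0$ the intrinsic Gaussian operator satisfies
\begin{equation}\label{eq:main}
L_tf(x)=-\frac{c_d}{\sqrt t}\Big(p(x)\,\partial_{v_g(x)}f(x)+\Err(t)\Big)-c_{d+1}\Big(p(x)A_gf(x)+[p,f]_g(x)\Big)+O(\sqrt t)
\end{equation}
with $\Err(t)=o(1)$. Moreover:
\begin{enumerate}
\item If $x$ is an interior point, then $L_tf(x)=-\frac{\pi^{d/2}}4\Delta_{M,p}f(x)+O(\sqrt t)$.
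\item If $x$ is a $\cC^1$ boundary point with inner unit normal $\nu$, then the first term in \eqref{eq:main} is
\[
-\frac{\pi^{(d-1)/2}}{2\sqrt t}\Big(p(x)\,\partial_\nu f(x)+o(1)\Big).
\]
\item If $x$ is LTCDD and \eqref{eq:Q} holds, then $\Err$ can be chosen so that
\begin{equation}\label{eq:refined}
|\Err(t)|\le\sqrt t\,p(x)\,\|\di_xf\|\Big(\frac{c_{d+1}}{2c_d}\,SC^*(x)+o(1)\Big),
\end{equation}
and the constant $c_{d+1}/(2c_d)$ is optimal for every $d\ge2$. If $\gamma(v)=a(v)+O(|v|^3)$, one can take $\Err=0$.
\end{enumerate}
\end{theorem}

The expansion \eqref{eq:main} and clauses (1) and (2) are exactly those of \cite{PT}. The further remainder $O(t^{-d}e^{-t^{2\eta-1}})$ written there, with $0<\eta<1/2$, is absorbed in $O(\sqrt t)$.

Clause (3) is stated in \cite{PT}, for every LTCDD point and all small $t$, as
\begin{equation}\label{eq:printed}
\Err(t)\le 8\,\Gamma(d+2)\sqrt t\,p(x)\,\|\di_xf\|\,SC(x),\qquad\text{with }\Err(t)=0\text{ if }SC(x)=0.
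\end{equation}
We do not prove \eqref{eq:printed} in this generality, because it is false. Section \ref{sec:examples} gives one counterexample for each of our three changes: the exponent in $SC^*$, the term $o(1)$, and the condition \eqref{eq:Q}. This condition is automatic when $d=2$, and it follows from the uniform second-order expansion of $\gamma$ used in \cite[Section 6.3]{PT}. Under \eqref{eq:Q}, we do recover \eqref{eq:printed} whenever $SC(x)>0$ and the slopes $|a|$ are at most $75$, see Remark \ref{rem:75}.

The same proof gives our second result.

\begin{theorem}\label{th:2}
Let $M\subset\R^D$ be a smooth submanifold with kinks, with the induced metric. Then Theorem \ref{th:1} holds for the extrinsic Gaussian operator. The coefficients may be computed in the chart given by orthogonal projection onto $x+T_xM$, with the Bouligand tangent sphere in place of $S^gI_xM$.
\end{theorem}

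This sharpens the expansion in \cite[Theorem 1.2]{PT}, which has a factor $1+o(1)$, a remainder $O(t^{1/6})$ and the restriction $\eta>1/6$. Our third result concerns random samples.

\begin{theorem}\label{th:3}
In the setting of Theorem \ref{th:1} or Theorem \ref{th:2}, let $t_n\to0$. Then
\[
\sqrt{t_n}\,L_{n,t_n}f(x)\longrightarrow-c_d\,p(x)\,\partial_{v_g(x)}f(x)
\]
in probability if $nt_n^{d/2}\to\infty$, and almost surely if $nt_n^{d/2}/\ln n\to\infty$.
\end{theorem}

This contains \cite[Theorem 1.3]{PT}, where $f(X_1)$ is assumed $\alpha$-subexponential and the bandwidth conditions are stronger. The condition $nt_n^{d/2}\to\infty$ already occurs in the central limit theorems of \cite{GK,ART}.

Let us compare the proofs. In \cite{PT}, the manifold is embedded in an open one by means of a semiflow, and the metric is extended so that exponential coordinates are available. The blow-up at $x$ is identified through feasible and fluctuating directions, and the integral is cut off at radius $t^\eta$. The extrinsic operator and the curvature estimate each require a new analysis of the integral. Here we work in one fixed chart, obtained by a quadratic change of variables, and use one observation: \emph{a ray from $x$ lies entirely inside or entirely outside $M$ until it meets the border}. Up to that moment, the kernel along the ray is essentially the Gaussian of the inward sector. The error is therefore controlled by the measure of the set of rays that meet the border early. This gives the inequality \eqref{eq:err}, from which all the assertions on $\Err$ are read off.

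Several ingredients are borrowed. Localising, rescaling and expanding is the classical scheme of \cite{BN,CL,GK}, and the last term in Proposition \ref{prop:key} is estimated as in \cite{GK}. That squared distances matter only up to fourth-order errors is emphasized in \cite{XS}. From \cite{PT} we take the ideas of treating separately the rays that stay in $M$ and of slicing the border by vertical planes. The Lipschitz argument in Lemma \ref{lem:null} is also found there, where it is credited to Pinelis. No result of these papers is used in the proofs.

\section{Euclidean models}\label{sec:euclidean}

We write $y=(y',y_d)\in\R^{d-1}\times\R$, and $\B_r$ for the open ball of radius $r$ about $0$. The Bouligand tangent sphere $S^BA$ of $A\subset\R^d$ is the closed set of all limits of $y_n/|y_n|$ with $y_n\in A\setminus\{0\}$ and $y_n\to0$.

\subsection{Boundary points}

A \emph{model} is a relatively closed subset $\Omega$ of a ball $\B_{2\delta}$, with $0\in\Omega$. Its boundary $\partial\Omega$ is taken relative to the ball. Its inward sector $I\Omega$ is the cone of velocities $c'(0)$ of smooth curves $c:[0,\epsilon)\to\Omega$ with $c(0)=0$. Thus $I\Omega\cap\Sph^{d-1}\subset S^B\Omega$. We denote the set of directions tangent to the boundary by
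\[
N:=S^B(\partial\Omega).
\]

\begin{definition}[\cite{PT}]
The origin is a $\cC^0$ boundary point if, after a rotation, $\Omega$ agrees near $0$ with $\{y_d\ge\gamma(y')\}$, where $\gamma$ is continuous and $\gamma(0)=0$. Such a point is
\begin{enumerate}[label=(\roman*)]
\item a $\cC^1$ boundary point if $\gamma$ is $\cC^1$;
\item LCDD if $\gamma$ is Lipschitz near $0$ and $a(v):=\lim_{s\downarrow0}\gamma(sv)/s$ exists for all $v$, in which case $a$ is Lipschitz and positively homogeneous;
\item LTCDD if it is LCDD and $\kappa(v):=\lim_{s\downarrow0}2(\gamma(sv)-sa(v))/s^2$ exists for all $v$ and is continuous;
\item a cusp if $\sigma(S^B\Omega)=0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:null}
If $0$ is an interior point, an LCDD point or a cusp, then $\sigma(N)=0$. In the LCDD case, $\{z_d>a(z')\}\subset I\Omega\subset\{z_d\ge a(z')\}$.
\end{lemma}

\begin{proof}
At an interior point $N$ is empty, and at a cusp $N\subset S^B\Omega$ is negligible. In the LCDD case, let $y_n\in\partial\Omega$ satisfy $r_n:=|y_n|\to0$ and $y_n/r_n\to\theta$. Since $\gamma$ is Lipschitz,
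\[
\theta_d=\lim\gamma(y_n')/r_n=\lim\gamma(r_n\theta')/r_n=a(\theta').
\]
So the cone over $N$ lies in the graph of $a$, which is negligible by Fubini's theorem. For $y_n\in\Omega$, the same limit gives $\theta_d\ge a(\theta')$. Finally, if $z_d>a(z')$, then $sz\in\Omega$ for small $s>0$.
\end{proof}

\subsection{The solid angle of the boundary}

For $0<r<\delta$, let
\[
\Theta_r:=\{y/|y| : y\in\partial\Omega,\ 0<|y|\le r\}
\]
be the $\sigma$-compact set of directions in which the boundary is met within distance $r$. For $r\ge\delta$, let $\Theta_r:=\Sph^{d-1}$. The \emph{solid angle} of the boundary is
\[
\omega(r):=\sigma(\Theta_r).
\]

\begin{lemma}\label{lem:rays}
If $\sigma(N)=0$, then $\omega(r)\to0$ as $r\downarrow0$. Moreover, for each unit vector $\theta\notin N\cup\Theta_r$, the segment $(0,r\theta]$ satisfies one of the following:
\begin{enumerate}[label=(\roman*)]
\item it is contained in $\Omega$, and $\theta\in I\Omega$;
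\item it is disjoint from $\Omega$, and $\theta\notin S^B\Omega$, so that $\theta\notin I\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $r\downarrow0$, the sets $\Theta_r$ decrease to a subset of $N$, which proves the first claim. The segment is connected and misses $\partial\Omega$, so it lies in $\Omega$ or in its complement. In the first case, $\theta\in I\Omega$ by definition. In the second case, suppose that $y_n\in\Omega$, $y_n\to0$ and $y_n/|y_n|\to\theta$. For large $n$, the segment from $y_n\in\Omega$ to $|y_n|\theta\notin\Omega$ contains a point of $\partial\Omega$, necessarily of the form $|y_n|(\theta+o(1))$. This contradicts $\theta\notin N$.
\end{proof}

In particular, $I\Omega\cap\Sph^{d-1}$ agrees with $S^B\Omega$ outside $N$, and so is $\sigma$-measurable when $\sigma(N)=0$.

\section{Normal charts on manifolds with kinks}\label{sec:manifolds}

A smooth manifold with kinks is a paracompact Hausdorff space $M$ with an atlas of the following kind. Each $x\in M$ has an open neighborhood identified by a chart with a model $\Omega$, so that $x$ becomes the origin and is an interior or a $\cC^0$ boundary point. Transition maps extend to smooth diffeomorphisms between open sets. Functions and metrics are $\cC^k$ if their local expressions have $\cC^k$ extensions to open sets. The point $x$ is LCDD, a cusp, etc., if the origin is so in some chart, and $I_xM$ corresponds to $I\Omega$ in every chart centered at $x$. The Riemannian distance is the infimum of the lengths of $\cC^1$ curves in $M$.

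Fix $x$ as in Theorem \ref{th:1}. We call a chart centered at $x$ \emph{normal} if
\[
g_{ij}(y)=\delta_{ij}+O(|y|^2).
\]
To obtain one, arrange $g_{ij}(0)=\delta_{ij}$ by a linear map, and pass to the coordinates $y_k+\frac12\sum_{i,j}\Gamma^k_{ij}(0)y_iy_j$. The Christoffel symbols, and hence the first derivatives of $g$, then vanish at $0$. In a normal chart, $\di^{(2)}_xf$ is the ordinary Hessian at $0$.

A change of chart acts on the cone over $N$ through its differential at $0$. So Lemma \ref{lem:null} gives $\sigma(N)=0$ in every chart. From now on we work in a normal chart with image $\Omega$, and identify points with their coordinates.

\begin{lemma}\label{lem:dist}
There is $\Lambda>0$ such that, for $\delta$ small enough, $\Lambda\delta^2\le1/2$ and the set $U:=\Omega\cap\B_\delta$ satisfies
\begin{enumerate}[label=(\roman*)]
\item $\dist(x,y)\ge\delta/2$ if $y\in M\setminus U$;
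\item $\dist(x,y)\ge(1-\Lambda|y|^2)|y|$ if $y\in U$;
\item $\dist(x,y)\le(1+\Lambda|y|^2)|y|$ if $[0,y]\subset U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\Lambda$ and $\delta$, with $\Lambda\delta^2\le1/2$, so that at each $y\in\Omega$ with $|y|\le\delta$ the ratio of the $g$-norm to the Euclidean norm lies within $\Lambda|y|^2$ of $1$. Measuring the segment $[0,y]$ gives (iii). For $0<r\le\delta$, the set $\Omega\cap\B_r$ is open in $M$ and $\Omega\cap\overline{\B}_r$ is compact. A curve from $x$ that leaves the former thus has an initial arc in the latter ending on $\{|y|=r\}$, and its length is at least $(1-\Lambda r^2)r$. Taking $r=\delta$ and $r=|y|$ gives (i) and (ii).
\end{proof}

\section{Asymptotics of the intrinsic Gaussian operator}\label{sec:intrinsic}

In this section we prove \eqref{eq:main} in three steps: we rescale the integral, compare its kernel with a Gaussian along each ray, and integrate. The distance enters only through Lemma \ref{lem:dist}. The letter $C$ denotes constants independent of $t$.

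\subsection{Localisation}

By Lemma \ref{lem:dist}(i), the contribution of $M\setminus U$ to $|L_tf(x)|$ is at most
\[
t^{-d/2-1}e^{-\delta^2/(4t)}\big(|f(x)|+\|fp\|_{L^1}\big)=O(\sqrt t).
\]
On $U$ we have $\sqrt{\det g}=1+O(|y|^2)$, so Taylor's formula gives
\[
(f(y)-f(x))\,p(y)\sqrt{\det g(y)}=P_1(y)+P_2(y)+O(|y|^3),
\]
where
\[
P_1(y):=p(x)\di_xf(y),\qquad P_2(y):=\tfrac12p(x)\di_x^{(2)}f(y,y)+\di_xf(y)\di_xp(y).
\]
Let $K_t(z):=\exp(-\dist(x,\sqrt t\,z)^2/t)$ if $\sqrt t\,z\in U$, and $K_t(z):=0$ otherwise. By Lemma \ref{lem:dist}(ii), $K_t(z)\le e^{-|z|^2/4}$. The substitution $y=\sqrt t\,z$ therefore yields
\begin{equation}\label{eq:local}
L_tf(x)=-\frac1{\sqrt t}\int_{\R^d}K_t\,\big(P_1+\sqrt t\,P_2\big)\di z+O(\sqrt t).
\end{equation}

\subsection{Comparison along rays}

Set $K_0(z):=1_{I\Omega}(z)\,e^{-|z|^2}$.

\begin{proposition}\label{prop:key}
For all $s,t>0$ and $\theta\in\Sph^{d-1}\setminus N$,
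\[
|K_t(s\theta)-K_0(s\theta)|\le 1_{\Theta_{s\sqrt t}}(\theta)\,e^{-s^2}+4\Lambda t\,s^4e^{-s^2/4}.
\]
\end{proposition}

\begin{proof}
Let $r:=s\sqrt t$. If $r\ge\delta$, then $K_t(s\theta)=0$ and $\theta\in\Theta_r$, so the claim holds. Otherwise $\epsilon:=\Lambda r^2\le1/2$. The interval
\[
J:=\big[e^{-(1+\epsilon)^2s^2},\,e^{-(1-\epsilon)^2s^2}\big]
\]
contains $e^{-s^2}$, and its length satisfies $|J|\le4\epsilon s^2e^{-s^2/4}=4\Lambda t\,s^4e^{-s^2/4}$. By Lemma \ref{lem:dist}(ii), both $K_t(s\theta)$ and $K_0(s\theta)$ lie in $[0,e^{-s^2}+|J|]$. This settles the case $\theta\in\Theta_r$. If $\theta\notin\Theta_r$, apply Lemma \ref{lem:rays}. In its case (i), both numbers lie in $J$, by Lemma \ref{lem:dist}(ii) and (iii). In its case (ii), both vanish.
\end{proof}

\subsection{Conclusion}

In polar coordinates,
\[
\int_{\R^d} K_0P_1\di z=c_d\,p(x)\,\partial_{v_g(x)}f(x),\qquad
\int_{\R^d} K_0P_2\di z=c_{d+1}\big(p(x)A_gf(x)+[p,f]_g(x)\big).
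\]
Hence \eqref{eq:local} is the expansion \eqref{eq:main}, with
\begin{equation}\label{eq:deferr}
\Err(t):=\frac1{c_d}\int_{\R^d}(K_t-K_0)\big(P_1+\sqrt t\,P_2\big)\di z .
\end{equation}
Since $\sigma(N)=0$, integrating Proposition \ref{prop:key} gives, for $t\le1$,
\begin{equation}\label{eq:err}
c_d\,|\Err(t)|\le\int_0^\infty\Big(p(x)\,\|\di_xf\|+Cs\sqrt t\Big)\,\omega(s\sqrt t)\,s^de^{-s^2}\di s+Ct.
\end{equation}
The function $\omega$ is bounded, and tends to $0$ at $0$ by Lemma \ref{lem:rays}. By dominated convergence, $\Err(t)\to0$. This proves the main assertion of Theorem \ref{th:1}.\qed

\begin{remark}\label{rem:trunc}
The expansion \eqref{eq:main} determines $\Err$ precisely up to $O(t)$. So if $|\Err(t)|\le b(t)+O(t)$ with $b\ge0$, we may truncate $\Err$ at $\pm b$ and assume $|\Err|\le b$. In particular, by \eqref{eq:err}, one can take $\Err=0$ whenever $\omega(r)=O(r^2)$.
\end{remark}

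\section{Asymptotics of the extrinsic Gaussian operator}

We now prove Theorem \ref{th:2}. By definition, a submanifold with kinks of $\R^D$ lies near $x$ in a smooth $d$-dimensional submanifold without boundary. After a rigid motion sending $x$ to $0$, the latter is a graph $y\mapsto(y,\psi(y))$ over $T_xM=\R^d$, with $\psi(0)=0$ and $\di_0\psi=0$. The orthogonal projection is a normal chart, since $g_{ij}=\delta_{ij}+\partial_i\psi\cdot\partial_j\psi$.

The extrinsic distance to $x$ is $(|y|^2+|\psi(y)|^2)^{1/2}=(1+O(|y|^2))|y|$, so it satisfies (ii) and (iii) of Lemma \ref{lem:dist}. It satisfies (i) because, for small $\delta$, the points of $M$ at distance less than $\delta$ from $x$ belong to the chart domain and project into $\B_\delta$. Sections \ref{sec:intrinsic} and \ref{sec:refined} therefore apply unchanged. Finally, $S^gI_xM$ and $S^B\Omega$ agree up to a negligible set, by Lemma \ref{lem:rays}.\qed

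\section{Refined estimates}\label{sec:refined}

This section deduces the three clauses of Theorem \ref{th:1}. The optimality of the constant is shown in Section \ref{sec:steep}.

\subsection{Interior points}

Here $\omega$ vanishes near $0$, so we can take $\Err=0$ by Remark \ref{rem:trunc}. Since $K_0(z)=e^{-|z|^2}$, we have $\int K_0z_i\di z=0$ and $\int K_0z_iz_j\di z=\frac12\pi^{d/2}\delta_{ij}$. Thus $\int K_0P_1\di z=0$ and $\int K_0P_2\di z=\frac14\pi^{d/2}\Delta_{M,p}f(x)$, which proves clause (1).

\subsection{\texorpdfstring{$\cC^1$}{C1} boundary points}

Such a point is LCDD with $a$ linear. By Lemma \ref{lem:null}, the inward sector is the half-space $\{z\cdot\nu>0\}$ up to a negligible set. Hence $c_d\,v_g(x)=\int_{z\cdot\nu>0}z\,e^{-|z|^2}\di z=\frac12\pi^{(d-1)/2}\nu$, which proves clause (2).

\subsection{LTCDD points}

If $d=1$, then $\omega$ vanishes near $0$ and Remark \ref{rem:trunc} applies. So let $d\ge2$.

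The function $\gamma$ of clause (3) may be taken in a normal chart or, as in \cite{PT}, in the exponential coordinates $\xi$ of a $\cC^2$ extension of $g$. Indeed, in a normal chart with the same frame at $x$, the Christoffel symbols are $O(|y|)$. The geodesic with initial velocity $\xi$ then has acceleration $O(|\xi|^3)$ on $[0,1]$, so that $y=\xi+O(|\xi|^3)$. As $\gamma$ is Lipschitz, in either case
\[
y_d=\gamma(y')+O(|y|^3)\qquad\text{for }y\in\partial\Omega\text{ near }0 .
\]
In particular $|y|=O(|y'|)$ for these points. Writing them as $y=\rho\,(\theta,m)$ with $\rho>0$, $\theta\in\Sph^{d-2}$ and slope $m\in\R$, we get
\begin{equation}\label{eq:slope}
m-a(\theta)=\frac{\gamma(\rho\theta)-\rho\,a(\theta)}{\rho}+O(\rho^2).
\end{equation}
Let $J_r(\theta)$ be the set of slopes that occur with $|y|=\rho\sqrt{1+m^2}\le r$. Using spherical coordinates with latitude $\arctan m$, we have for small $r$
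\[
\omega(r)=\int_{\Sph^{d-2}}\int_{J_r(\theta)}\frac{\di m}{(1+m^2)^{d/2}}\di\sigma(\theta).
\]
By \eqref{eq:Q} and \eqref{eq:slope}, the inner integral is $O(r)$ uniformly in $\theta$. For fixed $\theta$, \eqref{eq:slope} reads $m=a(\theta)+\frac12\kappa(\theta)\rho+o(\rho)$. So $J_r(\theta)$ lies within $o(r)$ of the interval with endpoints
\[
a(\theta)\qquad\text{and}\qquad a(\theta)+\frac{\kappa(\theta)\,r}{2\sqrt{1+a(\theta)^2}} .
\]
By the reverse Fatou lemma,
\[
\limsup_{r\downarrow0}\frac{\omega(r)}r\le\frac12SC^*(x).
\]
In particular $\omega(r)\le Cr$ for all $r>0$. Applying the same lemma in \eqref{eq:err}, we obtain
\[
c_d\,|\Err(t)|\le\sqrt t\,p(x)\,\|\di_xf\|\Big(\frac{c_{d+1}}2SC^*(x)+o(1)\Big)+O(t),
\]
and Remark \ref{rem:trunc} gives \eqref{eq:refined}. If $\gamma(v)=a(v)+O(|v|^3)$, then \eqref{eq:slope} gives $\omega(r)=O(r^2)$, and one can take $\Err=0$.\qed

\begin{remark}\label{rem:75}
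By the Cauchy--Schwarz inequality, $c_{d+1}^2\le c_dc_{d+2}=\frac{d+1}2c_d^2$. If $|a|\le75$ on $\Sph^{d-2}$, then $SC^*\le76\,SC$. Since $38\sqrt{(d+1)/2}<8\,\Gamma(d+2)$ for $d\ge2$, the estimate \eqref{eq:refined} then implies \eqref{eq:printed} for small $t$, provided $SC(x)>0$.
\end{remark}

\section{Concentration estimates}

We prove Theorem \ref{th:3} with Bernstein's inequality \cite[Section 2.7]{BLM}: if $Z_1,\ldots,Z_n$ are i.i.d.\ with $|Z_1|\le b$ and $\mathbb{E}Z_1^2\le v$, then for $\epsilon>0$,
\[
\mathbb{P}\Big(\Big|\frac1n\sum_{i=1}^nZ_i-\mathbb{E}Z_1\Big|\ge\epsilon\Big)\le2\exp\Big(-\frac{n\epsilon^2}{2v+2b\epsilon/3}\Big).
\]

Write $t=t_n$. The samples outside $U$ contribute to $\sqrt t\,|L_{n,t}f(x)|$ at most
\[
t^{-(d+1)/2}e^{-\delta^2/(4t)}\cdot\frac1n\sum_{i=1}^n|f(x)-f(X_i)|.
\]
This tends to $0$ in mean, and almost surely by the strong law of large numbers. The rest of $\sqrt t\,L_{n,t}f(x)$ is the average of the variables
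\[
Z_i:=t^{-(d+1)/2}\,1_U(X_i)\,e^{-\dist(x,X_i)^2/t}\,(f(x)-f(X_i)).
\]
Their expectation is $\sqrt t\,L_tf(x)+o(1)$, which tends to $-c_d\,p(x)\,\partial_{v_g(x)}f(x)$ by \eqref{eq:main}. For $X_i\in U$, Lemma \ref{lem:dist}(ii) gives $|Z_i|\le Ct^{-(d+1)/2}|X_i|e^{-|X_i|^2/(4t)}$. Since $p$ is bounded on $U$, we may take $b=v=Ct^{-d/2}$. A deviation of size $\epsilon$ therefore has probability at most $2\exp(-c\,nt_n^{d/2})$, with $c>0$ depending on $\epsilon$ but not on $n$. This bound tends to $0$ under the first assumption. It is summable under the second, and then the Borel--Cantelli lemma concludes.\qed

\section{Counterexamples}\label{sec:examples}

We test \eqref{eq:printed} on three sets $M=\{y_d\ge\gamma(y')\}\subset\R^d$, with the Euclidean metric, at $x=0$. The density equals a constant $p_0>0$ near $0$ and has compact support, and $f$ is linear with $\|\di_0f\|=1$. Thus $P_1=p_0f$ and $P_2=0$. Either distance may be used.

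In each example $\gamma\ge a$, so $M$ lies in the cone $\{y_d\ge a(y')\}$. By Lemma \ref{lem:null} and the inequality $\dist(0,y)\ge|y|$, we have $K_t\le K_0$ almost everywhere. Moreover, the part of this cone where $f>0$ is contained in $M$, so $K_t=K_0$ almost everywhere on $\{f>0\}\cap\B_{\delta/\sqrt t}$. Hence $(K_t-K_0)f\ge0$ almost everywhere on $\B_{\delta/\sqrt t}$. By \eqref{eq:deferr} and Remark \ref{rem:trunc}, \emph{every} function $\Err$ for which \eqref{eq:main} holds satisfies
\begin{equation}\label{eq:lower}
\Err(t)\ge\frac{p_0}{c_d}\,G(t)-Ct,\qquad G(t):=\int_{\{a(z')<z_d<\gamma(\sqrt t\,z')/\sqrt t\}}|f(z)|\,e^{-|z|^2}\di z .
\end{equation}

\subsection{A steep kink}\label{sec:steep}

Let $d\ge2$, $\gamma(v)=A|v|+|v|^2$ with $A>0$, and $f(y)=-y_d$. Then \eqref{eq:Q} holds, and $a=A$, $\kappa=2$ on $\Sph^{d-2}$. The layer in \eqref{eq:lower} has height $\sqrt t\,|z'|^2$, so by dominated convergence
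\[
\frac{G(t)}{\sqrt t}\to\int_{\R^{d-1}}A|z'|^3e^{-(1+A^2)|z'|^2}\di z'=\frac{c_{d+1}}2\,A\,SC(0)=\frac{c_{d+1}}2\,\frac{A}{\sqrt{1+A^2}}\,SC^*(0).
\]
As $A$ is arbitrarily large, \eqref{eq:printed} fails, and it still fails if $8\,\Gamma(d+2)$ is replaced by any other dimensional constant. The last expression shows that the constant in \eqref{eq:refined} is optimal.

\subsection{A point of zero curvature}

Let $d=2$, $\gamma(u)=u_+^{5/2}$ with $u_+:=\max(u,0)$, and $f(y)=-y_1$. The boundary is $\cC^2$, \eqref{eq:Q} holds, and $SC(0)=SC^*(0)=0$. The layer has height $t^{3/4}(z_1)_+^{5/2}$, so
\[
G(t)\sim t^{3/4}\int_0^\infty s^{7/2}e^{-s^2}\di s .
\]
Thus $\Err(t)>0$ for small $t$. This contradicts \eqref{eq:printed}, and shows that the term $o(1)$ in \eqref{eq:refined} is needed.

\subsection{A thin ridge}

Let $d=3$, $f(y)=-y_1$, and
\[
\gamma(u,w)=\max\big(0,\min(w,\,u_+^{5/4}-w)\big).
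\]
This function is locally Lipschitz, and vanishes outside $\{0<w<u_+^{5/4}\}$. It therefore vanishes on an initial segment of every ray from the origin, so $0$ is LTCDD with $a=\kappa=0$. For fixed $z_1>0$, the section of the layer is a triangle with base $t^{1/8}z_1^{5/4}$ and area $\frac14t^{1/4}z_1^{5/2}$. Integrating over $1\le z_1\le2$ gives $G(t)\ge c\,t^{1/4}$ for some $c>0$. Hence, without \eqref{eq:Q}, the error at an LTCDD point need not even be $O(\sqrt t)$.

\end{document}
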